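# Minimax Rates for Collective Effects in Individualized Dynamic Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized dynamic mediation analysis, the structural coefficients are linear in an $r$-dimensional latent factor, and only $s$ of the $p$ outcome loadings are nonzero. We determine how far this sparsity assumption can be relaxed. We assume pervasive factors, bounded effects, exposures bounded away from zero and infinity, independent Gaussian errors with identity mediator covariance, and known segments of at least two visits on which the factor is constant. For every $s\ge r$ and every such factor configuration, we obtain the local minimax rate of the individual direct and total indirect effects at any visit whose factor is bounded away from zero. The bounds match up to constants. The rate depends on how close the factors lie to a quadric through the origin. Far from all such quadrics, sparsity is unnecessary. In subgroup models with $N$ visits in total, uniformly consistent estimation of the total indirect effect is possible if and only if $s^2\log(1+p/s^2)=o(N)$. For generic latent states, the change occurs at exactly $r(r+3)/2$ states. An example shows that the two-visit condition cannot be dropped.

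## 1 Introduction

Mediation analysis asks how much of an exposure's effect is transmitted by intermediate variables. In methylation studies these variables are numerous, and their effects differ across individuals and over time. Zhang et al. (2024) proposed individualized dynamic mediation analysis (IDMA) for such data. For $n$ individuals, $T$ visits each and $p$ mediators, they estimate an individual exposure–mediator coefficient with squared error $O_p\{(nT)^{-1}+(p\ell)^{-1}\}$. Here $\ell$ is the length of a known segment on which the latent factor is constant. They also give confidence intervals for single pathways. We ask whether this benchmark rate extends to the individual indirect effect through all mediators, and whether the outcome loadings must be sparse. There are two obstacles.

The first is *non-sparse mediators*. For homogeneous models, Zhou et al. (2020) and Lin et al. (2023) study the total indirect effect under sparse outcome coefficients. Lahiry et al. (2026) obtain root-$n$ inference without sparsity when $p$ is proportional to $n$ and the exposure–mediator vector has bounded norm. With pervasive factors that norm is of order $\sqrt p$, so the mediators almost reproduce the exposure. The problem then resembles estimating the sum of an $s$-sparse Gaussian mean, whose minimax risk is of order $s^2\log(1+p/s^2)$ times the noise variance (Collier et al., 2017). Cai and Guo (2017) and Xie and Huang (2026) give related limits for regression functionals with known loadings.

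The second is *latent heterogeneity*. Variation in effects across observed covariates or sites is known to help identify mediation (Small, 2012; Loeys et al., 2016; Fu, 2024). In IDMA the moderator is unobserved, is measured through the mediators themselves, and also modifies the direct effect. Those results therefore do not say how much information it provides.

Our approach uses a particular feature of IDMA. Since one factor drives both equations, the direct effect is linear in the factor and the indirect effect is quadratic in it. The total effect separates the two unless a linear form and a quadratic form nearly agree on the sampled factors. In a subgroup model they agree exactly.

We make three contributions, under the assumptions in Section 4. First, we prove a lower bound for each factor configuration and each sparsity level $s\ge r$. Second, we attain it with a polynomial-time estimator that knows neither the factors nor the loadings. The same procedure estimates every single pathway at the benchmark rate without sparsity, and this rate is optimal. Third, we show that repeated visits matter beyond averaging. With dense loadings and $p\ll nT\ll p^2$, two visits per segment permit uniformly consistent estimation and one visit does not.

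Section 2 introduces the model and the quantity that determines the rate. Section 3 gives the estimator, Section 4 the theory, and Section 5 examples. Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_{2,0}$ for the number of nonzero rows of $B$. Let $\operatorname{sym}(Q)=(Q+Q^\top)/2$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. A visit is indexed by $u=(i,t)$, and $N=nT$. The rank $r$ is fixed and known.

### 2.1 Motivation and Setup

The IDMA equations are
$$
M_u=Af_uX_u+\delta_u,\qquad Y_u=c^\top f_uX_u+(Bf_u)^\top M_u+\varepsilon_u. \tag{1}
$$
We observe $(X_u,M_u,Y_u)\in\mathbb R\times\mathbb R^p\times\mathbb R$. The unknown parameters are $c\in\mathbb R^r$, the loading matrices $A,B\in\mathbb R^{p\times r}$ with rows $a_k^\top,b_k^\top$, and the factor matrix $F\in\mathbb R^{N\times r}$ with rows $f_u^\top$. Put $\alpha_{uk}=a_k^\top f_u$ and $\beta_{uk}=b_k^\top f_u$. The effect through mediator $k$ is $\alpha_{uk}\beta_{uk}$. The individual direct and total indirect effects are
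$$
\theta_u=c^\top f_u,\qquad \tau_u=\sum_k\alpha_{uk}\beta_{uk}=f_u^\top Qf_u,\qquad Q=\operatorname{sym}(A^\top B).
$$

To see the difficulty, take $r=1$, $a_k=1$, $f_u=1$ and standard normal errors. Compare no mediation, $(c,b_k)=(1,0)$, with complete mediation, $(c,b_k)=(0,1/p)$. The outcomes differ only by the average of $p$ mediator errors. The Kullback–Leibler divergence is $N/(2p)$, so the models cannot be distinguished when $p\gg N$. If $f_u$ instead takes both values 1 and 2, the total effects $f_u$ and $f_u^2$ differ, however large $p$ is.

### 2.2 Collective Effects and Latent Quadrics

Consider pairs $\zeta=(c,Q)$ with $Q$ symmetric. They form a Euclidean space of dimension $m=r(r+3)/2$, with $\|\zeta\|^2=\|c\|^2+\|Q\|_F^2$. We regard them as column vectors in an orthonormal basis. Define
$$
\phi(f)=(f,ff^\top),\qquad \Gamma=N^{-1}\sum_v\phi(f_v)\phi(f_v)^\top,\qquad \Pi(c,Q)=(0,Q).
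$$
The total effect is $\langle\zeta,\phi(f_u)\rangle$. The matrix $\Gamma$ is singular exactly when all the factors lie on a quadric through the origin.

For a sparsity bound $1\le s\le p$, let
$$
\rho=\min\{N,\ s^2\log(1+p/s^2)\},\qquad
J_F(c,Q)=\sum_v(c^\top f_v+f_v^\top Qf_v)^2+\frac N\rho\|Q\|_F^2 .
$$
The first term of $J_F$ measures the information in the total effects. The second measures the information in the mediator errors. Our rates are expressed through
$$
V_u=\sup_{(c,Q)\ne0}\frac{(f_u^\top Qf_u)^2}{J_F(c,Q)},\qquad
V_u^{D}=\sup_{(c,Q)\ne0}\frac{(c^\top f_u)^2}{J_F(c,Q)},\qquad
R_u=\frac1N+\frac1{p\ell_u}, \tag{2}
$$
where $\ell_u$ is the length of the constant segment containing $u$. Thus $R_u$ is the benchmark rate.

## 3 Estimation

The procedure combines three known devices. These are projection on independent weights (Fan and Liao, 2022), replicates as instruments in polynomial regression (Hausman et al., 1991), and thresholding at the level used by Collier et al. (2017).

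Set $Z_u=M_u/X_u$ and $y_u=Y_u/X_u$. In each segment of length $\ell$, form $\lfloor\ell/2\rfloor$ disjoint pairs of visits $(j,j')$, and index each pair by $j$. Assign the pairs independently and uniformly to three folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Inverses of singular matrices are set to zero.

**(i) Factors.** Let $\hat U$ contain the $r$ leading left singular vectors of the matrix with columns $Z_j$, $j\in\mathcal I_1$. Put $g_v=p^{-1/2}\hat U^\top Z_v$. Let $\hat f_u$ be the average of $g_v$ over the segment containing $u$.

**(ii) Loadings.** For each pair, let $w_j=(X_j^{-2}+X_{j'}^{-2})^{-1/2}$ and
$$
D_j=w_j(Z_j-Z_{j'}),\qquad d_j=w_j(y_j-y_{j'}),\qquad
\bar g_j=\frac{X_j^2g_j+X_{j'}^2g_{j'}}{X_j^2+X_{j'}^2}.
$$
With $\hat S_a=N^{-1}\sum_{\mathcal I_a}g_jg_{j'}^\top$, define
$$
\hat A=\Big(N^{-1}\sum_{\mathcal I_2}Z_jg_{j'}^\top\Big)\hat S_2^{-1},\qquad
z_k=N^{-1}\sum_{\mathcal I_3}\bar g_jd_jD_{jk},\qquad \hat b_k=\hat S_3^{-1}z_k .
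$$
Set $\hat\alpha_{uk}=\hat a_k^\top\hat f_u$ and $\hat\beta_{uk}=\hat b_k^\top\hat f_u$.

**(iii) Pilot estimate.** Let $\nu^2=N^{-2}\sum_{\mathcal I_3}\|\bar g_j\|^2d_j^2$ and $x=8\log(1+p/s^2)$. Put $\tilde z_k=z_k1\{\|z_k\|^2>x\nu^2\}$ if $s^2<p$, and $\tilde z_k=z_k$ otherwise. Let $\tilde B$ have rows $(\hat S_3^{-1}\tilde z_k)^\top$. Set $\tilde Q=\operatorname{sym}(\hat A^\top\tilde B)$ if $\rho<N$, and $\tilde Q=0$ otherwise.

**(iv) Collective effects.** Let $\hat\phi_v=(g_v,\ g_vg_v^\top-(pX_v^2)^{-1}I_r)$ and $\hat\Gamma=N^{-1}\sum_{\mathcal I_3}\hat\phi_{j'}\hat\phi_j^\top$. For a constant $\Lambda\ge1$ and $\lambda=\Lambda/\rho$, compute
$$
\hat\zeta=(\hat c,\hat Q)=(\hat\Gamma+\lambda\Pi)^{-1}\Big\{N^{-1}\sum_{\mathcal I_3}\hat\phi_{j'}y_j+\lambda(0,\tilde Q)\Big\}. \tag{3}
$$
Set $\hat\theta_u=\hat c^\top\hat f_u$ and $\hat\tau_u=\hat f_u^\top\hat Q\hat f_u$.

## 4 Theoretical Properties

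Fix a constant $K\ge2r$.

**Assumption 1 (Fused factors).** Each individual's visits are partitioned into known segments of length at least two, on which $f_u$ is constant.

Zhang et al. (2024) also take the partition as known in their theory. Proposition 2 addresses segments of length one.

**Assumption 2 (Design and errors).** The exposures are fixed, with $K^{-1}\le|X_u|\le K$. The errors $\delta_u\sim N(0,I_p)$ and $\varepsilon_u\sim N(0,\sigma_u^2)$ are all independent, with unknown $\sigma_u\in[K^{-1},K]$.

This is a Gaussian version of their identification assumption, with independence over time added.

**Assumption 3 (Pervasive factors and bounded effects).**

(i) $\max_u\|f_u\|\le K$ and $F^\top F/N\succeq K^{-2}I_r$.

(ii) $\max_k\|a_k\|\le K$ and $A^\top A/p\succeq K^{-2}I_r$.

(iii) $\|c\|$, $\|B\|_F$ and $\|A^\top B\|_F$ are at most $K$, and $\|B\|_{2,0}\le s$.

Parts (i) and (ii) give incoherent factors of full strength, whereas Zhang et al. also allow weaker factors. Part (iii) bounds the mean and variance of the outcome. Taking $s=p$ imposes no sparsity.

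Let $\mathcal P_s$ be the set of parameters satisfying Assumptions 1–3, for given exposures and segments.

**Theorem 1 (Upper bound).** For each $\eta\in(0,1)$ there are constants $\Lambda$ and $C$, depending only on $(r,K,\eta)$, with the following property. If $N,p\ge C$, then for every parameter in $\mathcal P_s$ and each $u$ and $k$, with probability at least $1-\eta$,
$$
(\hat\tau_u-\tau_u)^2\le C(V_u+R_u),\qquad
(\hat\theta_u-\theta_u)^2\le C(V_u^D+R_u),\qquad
(\hat\alpha_{uk}\hat\beta_{uk}-\alpha_{uk}\beta_{uk})^2\le CR_u .
$$

For the converse, fix any $F_0$ satisfying Assumption 1, and Assumption 3(i) with $K/2$ in place of $K$. Fix a visit $u$ with $\|f_{0u}\|\ge K^{-1}$. Let $\mathcal P_s(F_0,u)\subset\mathcal P_s$ consist of the parameters for which $F=F_0$ outside the segment of $u$ and $\|f_u-f_{0u}\|\le(p\ell_u)^{-1/2}$.

**Theorem 2 (Lower bound).** Let $r\le s\le p$. There is $C=C(r,K)$ such that
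$$
\inf_{\hat\tau}\ \sup_{\mathcal P_s(F_0,u)}P\Big[(\hat\tau-\tau_u)^2\ge C^{-1}\{V_u(F_0)+R_u\}\Big]\ge\frac13 ,
$$
where the infimum includes randomized estimators. The same holds for $\theta_u$ with $V_u^D(F_0)+R_u$, and for $\alpha_{uk}\beta_{uk}$ with $R_u$. Moreover, $V_u(F)\le C\{V_u(F_0)+N^{-1}\}$ throughout $\mathcal P_s(F_0,u)$, and likewise for $V_u^D$.

Hence $V_u+R_u$ is the local minimax squared error, in probability, for the total indirect effect. Knowing the factors on all other segments does not improve its order. The next result evaluates this rate.

**Corollary 1.** Suppose that Assumption 3(i) holds and $\|f_u\|\ge K^{-1}$.

(1) If $\lambda_{\min}(\Gamma)$ is bounded away from zero, then $V_u\asymp1/N$ for every $s\le p$.

(2) If some $w\in\mathbb R^r$ satisfies $w^\top f_v=1$ for all $v$, then $V_u\asymp\rho/N$.

(3) Suppose the factors take $H\ge r$ fixed values, each at a fraction of visits bounded away from zero. For Lebesgue-almost every choice of these values,
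$$
V_u\asymp\begin{cases}\rho/N,&H<r(r+3)/2,\\ 1/N,&H\ge r(r+3)/2.\end{cases}
$$
The constants in (3) depend on the values and on the bound for the fractions.

In case (1), the assumptions on the errors can also be weakened.

**Proposition 1.** Suppose that Assumptions 1 and 3 hold with $s=p$, that the exposures are as in Assumption 2, and that $\lambda_{\min}(\Gamma)\ge K^{-2}$. Let the vectors $(\delta_v,\varepsilon_v)$ be centered Gaussian and independent across visits. Assume that $\operatorname{Var}(\varepsilon_v)\le K^2$ and that $\operatorname{Cov}(\delta_v)=\Sigma$ is unknown with $\|\Sigma\|\le K$. Then, as $N,p\to\infty$, both $\theta_u$ and $\tau_u$ can be estimated with squared error $O_p(R_u)$, uniformly over this model.

Here $\delta_v$ and $\varepsilon_v$ may be correlated, so unmeasured mediator–outcome confounding within a visit is allowed. In contrast, Theorem 1 cannot do without repeated visits.

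**Proposition 2.** Let $r=2$, $s=p$ and $X_v=1$, and let $N$ and $p$ be even. Over the parameters satisfying only Assumptions 2 and 3, for each $u$ and an absolute constant $C$,
$$
\inf_{\hat\tau}\sup P\big[(\hat\tau-\tau_u)^2\ge C^{-1}\min(1,p^2/N)\big]\ge\frac13 .
$$

Since $V_u\le K^4\rho/N\le K^4p/N$, Theorem 1 gives squared error $O_p(p/N+1/p)$ with two visits per segment. When $p\ll N\ll p^2$, this tends to zero, while the lower bound for one visit does not.

## 5 Examples

Throughout this section, $N,p\to\infty$ and the conditions of Theorem 2 apply.

### 5.1 Heterogeneous setting

A quadric has Lebesgue measure zero. If the empirical distribution of the factors converges to a law with a density, then $\Gamma$ has a positive definite limit. The benchmark rate is then attained for the collective effects with all $p$ mediators active, however fast $p$ grows.

For $r=1$, the rank used in the Alzheimer's disease application of Zhang et al. (2024), the whole transition is explicit. With $\mu_a=N^{-1}\sum_vf_v^a$, minimizing over $c$ in (2) gives
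$$
V_u=\frac{f_u^4}{N(\mu_4-\mu_3^2/\mu_2+1/\rho)} .
$$
Suppose $f_v=1\pm\Delta$ in equal proportions, with $0\le\Delta\le1/2$. Then $\mu_4-\mu_3^2/\mu_2=\Delta^2(1-\Delta^2)^2/(1+\Delta^2)$, and the minimax squared error for $\tau_u$ has order
$$
\frac1{p\ell_u}+\min\Big\{1,\ \frac1{N\Delta^2},\ \frac{s^2\log(1+p/s^2)}N\Big\}.
$$
Either heterogeneity or sparsity suffices, and using both improves only the constant.

### 5.2 Homogeneous and subgroup settings

Corollary 1(2) covers subgroup indicators $f_v\in\{e_1,\dots,e_r\}$, as in Xue et al. (2022). It also covers soft memberships that sum to one, and the states $(1.5,0.1)^\top$ and $(0.1,1.5)^\top$ in the homogeneous simulation of Zhang et al. (2024).

For these configurations, $\tau_u$ can be estimated uniformly consistently if and only if $s^2\log(1+p/s^2)=o(N)$. The benchmark rate is attainable if and only if $\rho=O\{1+N/(p\ell_u)\}$. In particular, when $s=p\ge N$, each single pathway can be estimated at rate $N^{-1/2}$, but their sum cannot be estimated uniformly consistently.

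## 6 Discussion

We close with two remarks. First, the gain from heterogeneity depends on the functional form in (1). If even one mediator has the same nonzero exposure coefficient at all visits, Corollary 1(2) applies and the gain disappears. The same happens if the factor contains an intercept. Whether to include a homogeneous component is therefore a consequential modeling choice.

Second, our matching bounds do not cover weak factors, unknown segments or serially dependent errors. Unknown mediator covariance is handled only away from quadrics. We have also not determined whether the lower bound in Proposition 2 is sharp.

# Supplementary Material

## A Preliminaries

Constants $C$ depend only on $(r,K)$ and may change from line to line. All $O_p$ bounds are uniform over the parameters, $u$ and $k$, for $N$ and $p$ sufficiently large. They may depend on $\Lambda$.

The function $s\mapsto s^2\log(1+p/s^2)$ is increasing and at most $p$. Hence $\log2\le\rho\le\min(N,p)$. For any $\zeta=(c,Q)$, Assumption 3(i) and the triangle inequality give $K^{-1}\|c\|\le\langle\zeta,\Gamma\zeta\rangle^{1/2}+K^2\|Q\|_F$. Therefore
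$$
\|\zeta\|^2\le C\{\langle\zeta,\Gamma\zeta\rangle+\|Q\|_F^2\}\le C\rho J_F(\zeta)/N. \tag{A.1}
$$
Clearly $V_u\le K^4\rho/N$. Substituting $(0,f_uf_u^\top)$ and $(f_u,0)$ in (2) shows that
$$
\min(V_u,V_u^D)\ge1/(CN)\quad\text{when }\|f_u\|\ge K^{-1}. \tag{A.2}
$$

## B Proof of Theorem 1

Write $\xi_v=\delta_v/X_v$ and $\phi_v=\phi(f_v)$, and let $\zeta=(c,Q)$ be the true value. Then
$$
Z_v=Af_v+\xi_v,\qquad y_v=\langle\zeta,\phi_v\rangle+f_v^\top B^\top\xi_v+\varepsilon_v/X_v .
$$

**Step 1: the folds.** Define
$$
G=\Gamma+\lambda\Pi,\qquad \Gamma_a=N^{-1}\sum_{\mathcal I_a}\phi_j\phi_j^\top,\qquad S_a=N^{-1}\sum_{\mathcal I_a}f_jf_j^\top .
$$
By (A.1), $\|G^{-1}\|\le C(1+\rho/\Lambda)$. Since $\lfloor\ell/2\rfloor\ge\ell/3$ for $\ell\ge2$, we have $E\Gamma_a\succeq\Gamma/9$. The assignments are independent and $\sum_v\|G^{-1/2}\phi_v\|^2\le Nm$, so
$$
E\|G^{-1/2}(\Gamma_a-E\Gamma_a)G^{-1/2}\|_F^2\le N^{-2}\sum_v\|G^{-1/2}\phi_v\|^4\le\frac{C\|G^{-1}\|}N\le C\Big(\frac1N+\frac1\Lambda\Big).
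$$
Fix $\Lambda$ sufficiently large in terms of $(r,K,\eta)$. For large $N$, with probability at least $1-\eta/2$, all three folds satisfy $\Gamma_a+\lambda\Pi\succeq G/18$. Restricting this inequality to $Q=0$ also bounds $S_a$. Thus
$$
\Gamma_a+\lambda\Pi\succeq C^{-1}G,\qquad S_a\succeq C^{-1}I_r. \tag{B.1}
$$
We condition on such an assignment.

**Step 2: the factor space.** Let $U$ be an orthonormal basis of the column space of $A$, and let
$$
\vartheta=\|(I-\hat U\hat U^\top)U\|=\|(I-UU^\top)\hat U\| .
$$
The first-fold matrix is $AF_1^\top+\Xi$, where $F_1$ collects the first-fold factors and $\Xi$ the errors $\xi_j$. By (B.1), the $r$th singular value of $AF_1^\top$ is at least $\sqrt{Np}/C$. The standard bound for Gaussian matrices gives $E\|\Xi\|^2\le C(N+p)$.

Optimality of the truncated singular value decomposition gives $\|(I-\hat U\hat U^\top)(AF_1^\top+\Xi)\|\le\|\Xi\|$. Hence $\|(I-\hat U\hat U^\top)AF_1^\top\|\le2\|\Xi\|$, and
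$$
\vartheta^2=O_p(N^{-1}+p^{-1}).
$$

Put $L=p^{-1/2}\hat U^\top A$, and let $\bar\xi$ be the average of $\xi_v$ over the segment of $u$. We have $\|U^\top\bar\xi\|^2=O_p(1/\ell_u)$ and $\|\bar\xi\|^2=O_p(p/\ell_u)$. Therefore
$$
\|\hat f_u-Lf_u\|\le p^{-1/2}(\|U^\top\bar\xi\|+\vartheta\|\bar\xi\|)=O_p(R_u^{1/2}). \tag{B.2}
$$
This does not require $\hat U$ and $\bar\xi$ to be independent.

In Steps 3–5 we condition on first-fold data with $\vartheta\le1/2$. Then $\|L\|,\|L^{-1}\|\le C$. Replace $(f_v,A,B,c)$ by $(Lf_v,AL^{-1},BL^{-1},L^{-\top}c)$. This leaves all effects unchanged and changes $\|Q\|_F$, $V_u$ and $V_u^D$ by bounded factors. Assumption 3 and (B.1) persist with new constants. In these coordinates, for visits in folds 2 and 3,
$$
g_v=f_v+\omega_v,\qquad \omega_v=p^{-1/2}\hat U^\top\xi_v\sim N\{0,(pX_v^2)^{-1}I_r\}.
$$
The two visits in a pair are independent and share a factor. Hence $\hat S_a-S_a=O_p(N^{-1/2})$ and $\hat S_a^{-1}=O_p(1)$ for $a=2,3$.

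**Step 3: the loadings.** We have
$$
\hat A-A=\Big\{N^{-1}\sum_{\mathcal I_2}(I-p^{-1/2}A\hat U^\top)\xi_jg_{j'}^\top\Big\}\hat S_2^{-1}.
$$
The summands are independent and centered, and $\|I-p^{-1/2}A\hat U^\top\|\le C$. Thus, for any matrix $W$ with $p$ rows that is independent of fold 2,
$$
\|W^\top(\hat A-A)\|_F=O_p(\|W\|_FN^{-1/2}). \tag{B.3}
$$
In particular, $\hat a_k-a_k=O_p(N^{-1/2})$.

Next, $D_j\sim N(0,I_p)$, and $d_j$ equals $(Bf_j)^\top D_j$ plus independent centered Gaussian noise of bounded variance. The Gaussian vectors $X_j^2\xi_j+X_{j'}^2\xi_{j'}$ and $\xi_j-\xi_{j'}$ are uncorrelated. So $\bar g_j$ is independent of $(D_j,d_j)$, and it has mean $f_j$. It follows that
$$
Ez_k=S_3b_k,\qquad E\|z_k-S_3b_k\|^2\le C/N,\qquad E\nu^2\le C/N. \tag{B.4}
$$
Thus $\hat b_k-b_k=O_p(N^{-1/2})$. Together with (B.2) and (B.3), this proves the bound for a single pathway.

**Step 4: the pilot.** We show that
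$$
\|\tilde Q-Q\|_F^2=O_p(\rho/N). \tag{B.5}
$$
This is immediate if $\rho=N$, so suppose $\rho<N$. Put $\Delta_k=\tilde z_k-S_3b_k$. We claim that
$$
E\Big\|\sum_k\Delta_ka_k^\top\Big\|_F^2+E\sum_k\|\Delta_k\|^2\le C\rho/N. \tag{B.6}
$$

Suppose first that $s^2\ge p$, so that $\rho\ge p\log2$. The matrix $\sum_k\Delta_ka_k^\top$ is the centered version of $N^{-1}\sum_{\mathcal I_3}\bar g_jd_jD_j^\top A$. Its second moment is at most $C\|A\|_F^2/N\le Cp/N$. The second term of (B.6) is at most $Cp/N$ by (B.4).

Suppose next that $s^2<p$, and let $\mathcal S=\{k:b_k\ne0\}$. For $k\in\mathcal S$, we have $\|\Delta_k\|\le\|z_k-S_3b_k\|+\nu\sqrt x$. Hence
$$
E\Big(\sum_{k\in\mathcal S}\|\Delta_k\|\Big)^2\le Cs^2x/N\le C\rho/N .
$$
For $k\notin\mathcal S$, condition on all the $(\bar g_j,d_j)$. These $z_k$ are then independent centered Gaussian vectors whose covariance has trace $\nu^2$. So $\|z_k\|^2/\nu^2$ is a convex combination of $\chi_1^2$ variables, and Jensen's inequality bounds the conditional mean of $\exp\{\|z_k\|^2/(4\nu^2)\}$ by $\sqrt2$.

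Since $y1\{y>x\}\le8e^{y/4-x/8}$, the conditional mean of $\|\Delta_k\|^2$ is at most $C\nu^2s^2/p$. These $\Delta_k$ are conditionally independent and symmetric. Their contribution to each term of (B.6) is therefore at most $Cs^2E\nu^2\le C\rho/N$. This proves (B.6).

It follows that $\|\tilde B\|_F=O_p(1)$ and
$$
\tilde B^\top A=\hat S_3^{-1}\Big(S_3B^\top A+\sum_k\Delta_ka_k^\top\Big)=B^\top A+O_p(\sqrt{\rho/N}).
$$
Applying (B.3) with $W=\tilde B$ gives (B.5).

**Step 5: the quadratic regression.** Let $G_3=\Gamma_3+\lambda\Pi$ and $\psi_v=\hat\phi_v-\phi_v$. Then $E\psi_v=0$ and $E\|\psi_v\|^2\le C/p$. By (A.1) and (B.1), $\|G_3^{-1}\|\le C\rho\le Cp$. Consequently,
$$
E\|G_3^{-1/2}\psi_v\|^2\le C,\qquad \sum_{\mathcal I_3}\|G_3^{-1/2}\phi_j\|^2\le Nm. \tag{B.7}
$$
Thus the inequality $\rho\le p$ keeps the measurement error under control even when $\Gamma$ is singular.

We have
$$
\hat\Gamma-\Gamma_3=N^{-1}\sum_{\mathcal I_3}(\psi_{j'}\phi_j^\top+\phi_j\psi_j^\top+\psi_{j'}\psi_j^\top).
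$$
The summands are independent and centered. By (B.7) and the independence of $\psi_j$ and $\psi_{j'}$,
$$
E\|G_3^{-1/2}(\hat\Gamma+\lambda\Pi)G_3^{-1/2}-I\|_F^2\le C/N. \tag{B.8}
$$

The residual
$$
q_j=y_j-\langle\zeta,\hat\phi_j\rangle=f_j^\top B^\top\xi_j+\varepsilon_j/X_j-\langle\zeta,\psi_j\rangle
$$
is centered, has bounded variance, and is independent of $\hat\phi_{j'}$. When $\hat\Gamma+\lambda\Pi$ is invertible, (3) gives
$$
(\hat\Gamma+\lambda\Pi)(\hat\zeta-\zeta)=N^{-1}\sum_{\mathcal I_3}\hat\phi_{j'}q_j+\lambda(0,\tilde Q-Q).
$$
Multiply by $G_3^{-1/2}$. The first term on the right then has second moment at most $C/N$, by (B.7). Since $\lambda\Pi\preceq G_3$, the second has squared norm at most $\lambda\|\tilde Q-Q\|_F^2=O_p(1/N)$.

Together with (B.8), this yields $\|G_3^{1/2}(\hat\zeta-\zeta)\|^2=O_p(1/N)$. By (B.1) and $\Lambda\ge1$,
$$
J_F(\hat\zeta-\zeta)=O_p(1). \tag{B.9}
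$$

**Step 6: conclusion.** By (2) and (B.9),
$$
\{f_u^\top(\hat Q-Q)f_u\}^2=O_p(V_u),\qquad \{(\hat c-c)^\top f_u\}^2=O_p(V_u^D).
$$
By (A.1), $\|\hat\zeta\|=O_p(1)$. So (B.2) shows that replacing $f_u$ by $\hat f_u$ adds squared error $O_p(R_u)$. A union bound over these finitely many statements and the event of Step 1 completes the proof. ∎

## C Proof of Theorem 2

We use Le Cam's method in the following form. Suppose two priors place the target in sets at distance at least $2\Delta$, and the marginal laws of the data have total variation distance at most $1/3$. Then every estimator errs by at least $\Delta$ with probability at least $1/3$ in the worst case. It suffices to treat each term of a rate separately and take the largest.

After an orthogonal change of coordinates, $f_{0u}=\|f_{0u}\|e_1$. Put $q=\lfloor p/r\rfloor$ and $h=\lfloor s/r\rfloor$. Choose $r$ disjoint blocks of $q$ mediators, with mediator $k$ in the first. Give the mediators in block $a$ the loading $e_a$ in $A$, and set the remaining rows to zero. This $A$ satisfies Assumption 3(ii). Below, $\gamma>0$ is a sufficiently small constant depending on $(r,K)$.

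**The terms $V_u$ and $V_u^D$.** Take $F=F_0$. Choose $(c_0,Q_0)$ attaining the relevant supremum in (2), with $J_F(c_0,Q_0)=1$. Then $\|Q_0\|_F^2\le\rho/N\le1$, and $\|c_0\|\le C$ by (A.1).

The null law $P_0$ has $c=0$, $B=0$ and $\sigma_v=1$. For the alternative we adapt the random supports of Collier et al. (2017) and the variance compensation of Cai and Guo (2017). Draw independent uniform $h$-subsets $\mathcal S_a$ of the blocks. Set
$$
c=\gamma c_0,\qquad b_l=\gamma Q_0e_a/h\quad(l\in\mathcal S_a),\qquad \sigma_v^2=1-\gamma^2\|Q_0f_v\|^2/h,
$$
with all other rows of $B$ equal to zero. Call the resulting law $P_{\mathcal S}$.

For small $\gamma$, these parameters lie in $\mathcal P_s(F_0,u)$ and $\sigma_v^2\ge1/2$. For every $\mathcal S$ we have $A^\top B=\gamma Q_0$. The target therefore differs from its null value by $\gamma V_u^{1/2}$ or $\gamma(V_u^D)^{1/2}$, as appropriate.

With $\beta_v=Bf_v$, the outcome under $P_{\mathcal S}$ is
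$$
Y_v=\gamma X_v(c_0^\top f_v+f_v^\top Q_0f_v)+\beta_v^\top\delta_v+\varepsilon_v .
$$
Let $P^\circ_{\mathcal S}$ be the law obtained by deleting the first term. Since $J_F(c_0,Q_0)=1$, we have $\operatorname{KL}(P_{\mathcal S},P^\circ_{\mathcal S})\le\gamma^2K^2$. By Pinsker's inequality, the mixtures $EP_{\mathcal S}$ and $EP^\circ_{\mathcal S}$ are within $\gamma K$ in total variation.

It remains to compare $EP^\circ_{\mathcal S}$ with $P_0$. As $A$ and $F$ are fixed, the data are equivalent to the vectors $(\delta_v,Y_v)$. These are standard normal under $P_0$. Because $\|\beta_v\|^2+\sigma_v^2=1$, their covariance under $P^\circ_{\mathcal S}$ is $I+E_v$, where
$$
E_v=\begin{pmatrix}0&\beta_v\\ \beta_v^\top&0\end{pmatrix},\qquad \|E_v\|^2\le1/2 .
$$
For an independent copy $\mathcal S'$, Gaussian integration gives
$$
\int\frac{dP^\circ_{\mathcal S}\,dP^\circ_{\mathcal S'}}{dP_0}=\prod_v\det(I-E_vE_v')^{-1/2}=\prod_v(1-\beta_v^\top\beta_v')^{-1}.
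$$
Here
$$
\beta_v^\top\beta_v'=\frac{\gamma^2}{h^2}\sum_a|\mathcal S_a\cap\mathcal S_a'|\,(e_a^\top Q_0f_v)^2\le\frac{\gamma^2K^2\rho}{Nh^2}\sum_a|\mathcal S_a\cap\mathcal S_a'| ,
$$
and $0\le\beta_v^\top\beta_v'\le1/2$. On that interval, $(1-y)^{-1}\le e^{2y}$.

Put $\kappa=2\gamma^2K^2\rho/h^2$. Sampling without replacement gives a smaller moment generating function than sampling with replacement (Hoeffding, 1963, Theorem 4). Hence
$$
1+\chi^2(EP^\circ_{\mathcal S},P_0)\le\prod_aEe^{\kappa|\mathcal S_a\cap\mathcal S_a'|}\le\Big\{1+\frac hq(e^\kappa-1)\Big\}^{rh}\le\exp\Big\{\frac{rh^2}q(e^\kappa-1)\Big\}.
$$
We have $s\le2rh$ and $p/s^2\le2q/h^2$. It follows that $\kappa\le\gamma_1\log(1+q/h^2)$, where $\gamma_1=16r^2K^2\gamma^2$. If $\gamma_1\le1$, then $e^\kappa-1\le\gamma_1q/h^2$, so $\chi^2\le e^{r\gamma_1}-1$. For small $\gamma$, the total variation distance between $EP_{\mathcal S}$ and $P_0$ is therefore at most $1/3$.

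**The term $1/N$.** For $\tau_u$ and $\theta_u$, this follows from (A.2). For a single pathway, take $F=F_0$, $c=0$ and $\sigma_v=1$. Compare $B=0$ with the matrix whose only nonzero row is $b_k=\gamma N^{-1/2}e_1$. The divergence is $\gamma^2(2N)^{-1}\sum_vf_{v1}^2EM_{vk}^2\le C\gamma^2$. The targets differ by at least $\gamma K^{-2}N^{-1/2}$.

**The term $1/(p\ell_u)$.** Take $c=b_k=e_1$ and $\sigma_v=1$, with all other rows of $B$ equal to zero. Compare $F_0$ with the matrix obtained by adding $\gamma(p\ell_u)^{-1/2}e_1$ to the factor on the segment of $u$. Both parameters lie in $\mathcal P_s(F_0,u)$ for small $\gamma$. The divergence is at most
$$
\frac{\gamma^2}{2p\ell_u}\sum_{v\text{ in the segment}}\{qX_v^2+E(X_v+M_{vk})^2\}\le C\gamma^2 .
$$
Here $\theta_u=f_{u1}$ and $\tau_u=\alpha_{uk}\beta_{uk}=f_{u1}^2$. Each changes by at least $\gamma K^{-1}(p\ell_u)^{-1/2}$.

**Stability of the rate.** Let $F$ occur in $\mathcal P_s(F_0,u)$. By (A.1) and $\rho\le p$, every $\zeta$ satisfies
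$$
\|\zeta\|^2\sum_v\|\phi(f_v)-\phi(f_{0v})\|^2\le C\|\zeta\|^2/p\le CJ_F(\zeta)/N .
$$
Thus $J_{F_0}(\zeta)\le CJ_F(\zeta)$. Also, each numerator in (2) at $F$ is at most twice its value at $F_0$ plus $CJ_F(\zeta)/N$. Dividing by $J_F(\zeta)$ proves the last assertion. ∎

## D Proof of Corollary 1

(1) We have $V_u\le K^4/\{N\lambda_{\min}(\Gamma)\}$. The reverse bound is (A.2).

(2) Assumption 3(i) implies $\|w\|\le K$. Take $c=-f_u$ and $Q=\operatorname{sym}(wf_u^\top)$. Then $c^\top f_v+f_v^\top Qf_v=0$ for all $v$, while $f_u^\top Qf_u=\|f_u\|^2$. Hence $K^{-4}\rho/N\le V_u\le K^4\rho/N$.

(3) Denote the states by $x_1,\dots,x_H\in\mathbb R^r$. The vectors $\phi(f)$ span the $m$-dimensional space. So $\det\{\phi(x_1),\dots,\phi(x_m)\}$ is a nonzero polynomial, and part (1) applies almost everywhere when $H\ge m$.

For $H=m-1$, let $(c(x),Q(x))$ be the vector of signed maximal minors of the matrix with columns $\phi(x_1),\dots,\phi(x_{m-1})$. It is polynomial in the states and orthogonal to every column. As in part (2), it suffices to show that none of the polynomials $x_h^\top Q(x)x_h$ vanishes identically.

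Consider the sphere $\|f\|^2=e_1^\top f$. Every polynomial of degree at most two that vanishes on it is a multiple of $\|f\|^2-e_1^\top f$. Its image under $\phi$ therefore spans a hyperplane. Choose states on the sphere whose images form a basis of this hyperplane. They are nonzero, and $(c(x),Q(x))$ is a nonzero multiple of $(-e_1,I_r)$. Thus $x_h^\top Q(x)x_h\ne0$ for every $h$.

For $H<m-1$, append $m-1-H$ auxiliary states and apply Fubini's theorem. ∎

## E Proofs of the Propositions

**Proof of Proposition 1.** Use (3) with $\lambda=0$. In $\hat\phi_v$, replace $(pX_v^2)^{-1}I_r$ by $X_v^{-2}\hat\Omega$, where
$$
\hat\Omega=|\mathcal I_2|^{-1}\sum_{\mathcal I_2}w_j^2(g_j-g_{j'})(g_j-g_{j'})^\top .
$$
Step 1 of Section B applies with $G=\Gamma$ and failure probability $O(1/N)$. Step 2 applies because $\|\Sigma\|\le K$, except that $\omega_v$ now has covariance $X_v^{-2}\Omega$, where $\Omega=\hat U^\top\Sigma\hat U/p$. By (B.1), $|\mathcal I_2|\ge N/C$, so $\hat\Omega-\Omega=O_p(N^{-1/2})$.

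First suppose that $\Omega$ is used in place of $\hat\Omega$. The residual $q_j$ is still centered, has bounded variance, and is independent of $\hat\phi_{j'}$. Step 5, without the pilot term, gives $\hat\Gamma^{-1}=O_p(1)$ and $\hat\zeta-\zeta=O_p(N^{-1/2})$.

Substituting $\hat\Omega$ changes $\hat\Gamma$ and $N^{-1}\sum\hat\phi_{j'}y_j$ by $O_p(N^{-1/2})$. It therefore changes $\hat\zeta$ by $O_p(N^{-1/2})$. Now apply (B.2). ∎

**Proof of Proposition 2.** Give half the mediators the loading $a_k=e_1$ and the other half $a_k=e_2$. Let $f_v=(1,W_v)^\top$. The signs of the $W_v$ are fixed, and half are positive. Under the prior, the $|W_v|$ are independent with density $\varphi(y)=2\sin^2(\pi y)$ on $[1,2]$.

For two factors with opposite signs, the average of their outer products has determinant at least 1 and trace at most 5. Hence $F^\top F/N\succeq I_2/5$ for every realization.

For $0<\gamma\le1$, consider two hypotheses indexed by a sign. Set $c=\mp\gamma e_2$ and $\sigma_v=1$. Set $b_k=\pm(2\gamma/p)e_1$ in the second block and $b_k=0$ in the first. Assumptions 2 and 3 hold. Since $\tau_u=\pm\gamma W_u$, the two sets of target values are at distance $2\gamma$.

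Let $\bar M_v$ and $\bar\delta_v$ denote averages over the second block. Then
$$
\bar M_v=W_v+\bar\delta_v,\qquad Y_v=\pm\gamma\bar\delta_v+\varepsilon_v,\qquad \bar\delta_v\sim N(0,2/p).
$$
The first block and the deviations from $\bar M_v$ in the second block are independent of $(\bar M_v,Y_v)$. They have the same law under both hypotheses, and so does $Y_v$.

Given $Y_v=y$, the variable $\bar M_v$ is distributed as $W_v\pm by$ plus independent centered Gaussian noise. The variance of that noise does not depend on the hypothesis, and $b=2\gamma/(p+2\gamma^2)$. Convolution cannot increase Hellinger distance, and $\sqrt\varphi$, extended by zero, is Lipschitz. The conditional squared Hellinger distance is thus at most
$$
\int\{\sqrt{\varphi(z-by)}-\sqrt{\varphi(z+by)}\}^2dz\le4b^2y^2\int\{(\sqrt\varphi)'\}^2\le C\gamma^2y^2/p^2 .
$$
Averaging over $y$ and summing over the independent visits bounds the squared Hellinger distance between the two mixtures by $CN\gamma^2/p^2$. Take $\gamma=\gamma_0\min(1,p/\sqrt N)$ for a small absolute constant $\gamma_0$, and apply Le Cam's method. ∎
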